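# An ergodic product formula for the gradient flow of a conditional expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subdifferentiation need not commute with conditional expectation when the domain of a convex integrand is random. We show that this failure disappears at the level of flows. Let a normal convex integrand on a separable Hilbert space, with a summable quadratic minorant, be sampled along a stationary sequence. Suppose that its conditional expectation $F$ given the invariant events is proper. Then, as the step length tends to zero, products of the sampled resolvents or semigroups converge almost surely in norm to the gradient flow of $F$, from every point of $\operatorname{cl}\operatorname{dom}F$. No constraint qualification is needed, and an exact formula for $\partial F$ follows. The product formula is proved for functionals satisfying a discrete evolution variational inequality on any complete separable metric space with unique asymptotic centres. This includes separable Hadamard spaces and the Wasserstein space over $\mathbb R^n$.

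---

This paper concerns the formula

$$\partial E^{\mathcal G}f=E^{\mathcal G}\partial f \tag{1}$$

and what can replace it when it is false. Rockafellar and Wets [23] established (1) for normal convex integrands on $\mathbb R^n$ whose closed effective domain is $\mathcal G$-measurable, under finiteness and continuity conditions on the integral functional. The formula allows descent for the mean to be assembled from descent in the individual scenarios, but its hypothesis rules out induced constraints. We shall prove that descending along the scenarios in rapid succession produces steepest descent for the mean, whether or not (1) holds.

The argument does not use linear structure. Let $(X,d)$ be a complete separable metric space with a base point $o$. A *type* is a finite function on $X$ of the form $\tau(y)=\lim_j d^2(x_j,y)$. We assume throughout that

$$\text{every type }\tau\text{ has exactly one minimizer }c(\tau),\text{ called its centre.} \tag{2}$$

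If closed balls are compact, every type is the squared distance to a point, and (2) is trivial. In Hilbert and Hadamard spaces (2) holds because types are continuous and strongly convex [4]. It also holds in the Wasserstein space $\mathcal P_2(\mathbb R^n)$: if $\mu$ is a narrow cluster point of the defining sequence, then $\tau\ge\tau(\mu)+d^2(\mu,\cdot)$ [19].

Let $g:X\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, and let $\kappa\in\mathbb R$. We call $x'$ a *step for $g$ from $x$*, of length $\lambda>0$ and modulus $\kappa$, if

$$(1+\lambda\kappa)\,d^2(x',y)+d^2(x,\operatorname{dom}g)+2\lambda g(x')\le d^2(x,y)+2\lambda g(y)\quad\text{for all }y\in\operatorname{dom}g. \tag{3}$$

A *gradient flow* of $g$ with modulus $\kappa$ is a continuous curve $u:[0,\infty)\to X$ such that $g\circ u$ is locally summable and

$$d^2(u_t,y)-d^2(u_s,y)+\int_s^t\big[2g(u_r)+\kappa\,d^2(u_r,y)\big]\,dr\le 2(t-s)\,g(y) \tag{4}$$

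for $0\le s\le t$ and $y\in\operatorname{dom}g$. This is the evolution variational inequality of [1, 18]. For a convex function on a Hilbert space, with $\kappa=0$, it describes the solutions of $\dot u\in-\partial g(u)$ [7].

There are two standard kinds of step.

* The *resolvent* $x'=\operatorname{argmin}\{2\lambda g+d^2(x,\cdot)\}$ satisfies (3), even with $d^2(x,x')$ as the second term. This requires $1+\lambda\kappa>0$, and that any two points of $\operatorname{dom}g$ be joined by a curve along which $g$ is $\kappa$-convex and $\frac12d^2(x,\cdot)$ is $1$-convex [1, Theorem 4.1.2]. It covers $\kappa$-convex functions on Hilbert and Hadamard spaces, and functionals on $\mathcal P_2(\mathbb R^n)$ that are $\kappa$-convex along generalized geodesics with arbitrary base point.
* One may instead project $x$ onto $\operatorname{cl}\operatorname{dom}g$ and follow the gradient flow of $g$ for a time $t$. This is a step of length $\int_0^te^{\kappa r}dr$ [18]. In Hilbert and Hadamard spaces the projection supplies the second term of (3). In any space, no projection is needed if $\operatorname{dom}g$ is dense.

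Now let $(\Omega,\mathcal A,P)$ be a standard Borel probability space, $T:\Omega\to\Omega$ a measure preserving map, and $\mathcal G$ the $\sigma$-field of invariant sets. Conditional expectations are computed with a regular conditional probability $P^{\mathcal G}$. Let $f:\Omega\times X\to\mathbb R\cup\{+\infty\}$ be a normal integrand, by which we mean that $f$ is jointly measurable and each $f(\omega,\cdot)$ is proper and lower semicontinuous. Let $\kappa:\Omega\to\mathbb R$ be bounded and measurable, and fix $\lambda_0>0$ with $\lambda_0\sup|\kappa|<1$. Our hypotheses are:

$$f(\omega,\cdot)\text{ has steps of modulus }\kappa(\omega)\text{ and of every length }\lambda\le\lambda_0\text{ from every point;} \tag{5}$$

$$f(\omega,x)\ge-a(\omega)\big(1+d^2(x,o)\big)\text{ for some summable }a\ge0; \tag{6}$$

$$(E^{\mathcal G}f)(\omega,\cdot):=\int f(\zeta,\cdot)\,P^{\mathcal G}(d\zeta\mid\omega)\ \not\equiv\ +\infty\quad\text{almost surely.} \tag{7}$$

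For a convex integrand on a Hilbert space, (5) holds with $\kappa=0$. Conditions (6) and (7) follow from the two summability conditions imposed at the outset in [23]. For a given $\omega$ we write

$$f_k=f(T^k\omega,\cdot),\qquad F=(E^{\mathcal G}f)(\omega,\cdot),\qquad \bar\kappa=(E^{\mathcal G}\kappa)(\omega),\qquad K=\operatorname{cl}\operatorname{dom}F,$$

and likewise $a_k=a(T^k\omega)$ and $\kappa_k=\kappa(T^k\omega)$. Steps for $f_k$ always have modulus $\kappa_k$. An arbitrary $\sigma$-field $\mathcal G$ is also covered: draw the scenarios independently from $P^{\mathcal G}(\cdot\mid\omega)$ and apply the results to the shift on that sequence.

Earlier product formulas are of two sorts. The first deals with finitely many functions taken in cyclic order. Kato and Masuda [12] treated this case in Hilbert space with no qualification condition, and Stojković [25] and Bačák [4] treated Hadamard spaces. Ohta and Pálfia [20] considered semiconvex functions on CAT(1) spaces. The formula of Clément and Maas [9] applies in Wasserstein space, but it needs compatible domains and a bound on how much the steps for one functional can raise the other.

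The second sort allows random order and identifies the limit through the mean of the generators. This is the approach of Kurtz [16] for linear semigroups, and of Bianchi, Hachem and Salim [6] for independent monotone operators on $\mathbb R^n$. In [6] the mean operator is assumed maximal monotone, which for subdifferentials is precisely (1), and the random domains are assumed linearly regular. Random monotone vector fields, gradient flows and formula (1) in Hadamard spaces have recently been studied by Pischke [22].

In general the mean of the generators is the wrong object. Add a linear term to the example of [23]: let $\xi$ be uniform on $[0,1]$, and let $f(\omega,x)=-x$ for $x\le\xi(\omega)$ and $+\infty$ otherwise. Then $E\partial f(x)$ is $\{-1\}$ for $x\le0$ and is empty for $x>0$. So a solution of $\dot u\in-E\partial f(u)$ cannot be continued once it reaches $0$. By the following theorem, the random products started at $x\le0$ nevertheless converge for all time, to $u_t=\min(x+t,0)$.

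**THEOREM 1.** *Assume (2) and (5)–(7). For almost every $\omega$ the following holds.*

*From each $x\in K$ there starts exactly one gradient flow $u$ of $F$ with modulus $\bar\kappa$. Any two such flows satisfy $d(u_t,v_t)\le e^{-\bar\kappa t}d(u_0,v_0)$.*

*Suppose that $x_0^\lambda\to x\in K$ as $\lambda\downarrow0$. For $k\ge1$ let $x^\lambda_k$ be any step of length $\lambda$ for $f_k$ from $x^\lambda_{k-1}$. Then for every $L>0$,*

$$\lim_{\lambda\downarrow0}\ \sup_{0\le t\le L}d\big(x^\lambda_{\lfloor t/\lambda\rfloor},u_t\big)=0. \tag{8}$$

The exceptional set depends neither on $x$ nor on the choice of steps. The existence of the flow of $F$ is part of the conclusion.

A direct proof meets three obstacles. The iterates need not lie in a compact set, (3) does not force consecutive iterates to be close, and the current iterate may be correlated with the next scenario. We therefore pass to the limit in the space of types. There the minimum of the type cannot increase in a step, so stationarity forces the centre to stand still, and ergodicity then makes the centre independent of the scenario. A final argument shows that the minimum is zero.

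Types come from Krivine and Maurey [15]. Weak limits and ultralimits play a related part for finite cycles in [12, 25, 4]. The description of an integrand by countably many infima, used below, follows Korf and Wets [14].

Let $\hat X$ be the set of types with the topology of pointwise convergence, and identify $x\in X$ with $d^2(x,\cdot)$. Square roots of types are $1$-Lipschitz. Hence $\hat X$ is Polish, the sets $\{\tau:\tau(o)\le R\}$ are compact, and $\tau(y)$ is jointly continuous in $(\tau,y)$. The map $c:\hat X\to X$ has a closed graph, so it is Borel [13, 14.12]. By the triangle inequality, $d(c(\tau),o)\le2\tau(o)^{1/2}$.

**LEMMA 1.** *Fix $\zeta\in\Omega$, and write $g=f(\zeta,\cdot)$ and $\kappa=\kappa(\zeta)$. If $x_j\in\operatorname{dom}g$ and $x_j\to\tau$ in $\hat X$, then*

$$c(\tau)\in\operatorname{cl}\operatorname{dom}g\qquad\text{and}\qquad 2g(c(\tau))+\kappa\min\tau\le2\liminf g(x_j).$$

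*Proof.* Put $c=c(\tau)$ and $\rho=d^2(c,\operatorname{dom}g)$, and let $c_\lambda$ be a step of length $\lambda$ from $c$. By (3) and (6), $c_\lambda$ stays bounded as $\lambda\downarrow0$, and

$$\limsup_{\lambda\downarrow0}d^2(c_\lambda,y)\le d^2(c,y)-\rho\qquad(y\in\operatorname{dom}g).$$

The right side can be made arbitrarily small by the choice of $y$. So $c_\lambda$ is Cauchy and converges to some $z$. Taking $y=x_j$ gives $\tau(z)\le\tau(c)-\rho$, whence $\rho=0$ and $z=c$.

Let $e=\liminf g(x_j)$, which we may suppose finite. Take $y=x_j$ in (3) and let $j\to\infty$ with $\lambda$ fixed. Since $\tau(c_\lambda)\ge\tau(c)$, we obtain

$$(1+\lambda\kappa)\tau(c)+2\lambda g(c_\lambda)\le\tau(c)+2\lambda e.$$

Thus $2g(c_\lambda)+\kappa\tau(c)\le2e$, and lower semicontinuity finishes the proof. ∎

We next specify the exceptional set. After discarding a null set together with its preimages under the powers of $T$, we have Borel maps $(y_i,q_i):\Omega\to X\times\mathbb R$ whose values are dense in $\operatorname{epi}f(\zeta,\cdot)$ for every $\zeta$ [8, Chapter III]. For $U$ in a countable base of $\hat X$ and $q\in\mathbb Q\cup\{+\infty\}$, put

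$$A_{U,q}=\{\zeta: f(\zeta,x)<q\text{ for some }x\in U\cap X\}=\bigcup_i\{y_i\in U,\ q_i<q\}.$$

These are Borel sets. There is a Polish topology on $\Omega$, generating $\mathcal A$, in which $T$, $a$, $\kappa$, $y_i$ and $q_i$ are continuous and all the $A_{U,q}$ are closed [13, 13.3 and 13.11]. We use this topology from now on.

Suppose that $\zeta_j\to\zeta$, that $x_j\in\operatorname{dom}f(\zeta_j,\cdot)$, and that $x_j\to\tau$ in $\hat X$. Put $e=\liminf f(\zeta_j,x_j)$. Then $\zeta\in A_{U,q}$ whenever $\tau\in U$ and either $q>e$ or $q=+\infty$. So $\tau$ is also a limit of points $x'_j\in\operatorname{dom}f(\zeta,\cdot)$ with $\limsup f(\zeta,x'_j)\le e$. Lemma 1 gives

$$c(\tau)\in\operatorname{cl}\operatorname{dom}f(\zeta,\cdot),\qquad 2f(\zeta,c(\tau))+\kappa(\zeta)\min\tau\le2e. \tag{9}$$

By the ergodic decomposition and Birkhoff's theorem, almost every $\omega$ has the following properties, where $Q=P^{\mathcal G}(\cdot\mid\omega)$.

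(a) $Q$ is $T$-invariant and ergodic, and $\int a\,dQ<\infty$.

(b) $N^{-1}\sum_{k\le N}h(T^k\omega)\to\int h\,dQ$ for $h=a$ and for every bounded continuous $h$.

(c) There is a nonempty countable set $Y\subset\operatorname{dom}F$ such that $N^{-1}\sum_{k\le N}f_k(y)\to F(y)$ for $y\in Y$. Moreover, each $y\in\operatorname{dom}F$ is a limit of points $y'\in Y$ with $F(y')\to F(y)$.

To obtain (c), note that $E^{\mathcal G}f$ is jointly measurable, and is lower semicontinuous by Fatou's lemma. Its epigraph therefore has, almost surely, a dense sequence of $\mathcal G$-measurable selections. Their $X$-components $z_i$ are constant along orbits, and for almost every $\omega$ they equal $z_i(\omega)$ $Q$-almost surely. Apply Birkhoff's theorem to the positive and negative parts of $f(\cdot,z_i(\cdot))$, and take $Y=\{z_i(\omega)\}$.

Fix such an $\omega$. A *run* consists of an index $m\ge0$, nonincreasing lengths $(\lambda_k)_{k>m}$ with infinite sum, and points $(x_k)_{k\ge m}$ such that $x_k$ is a step of length $\lambda_k$ for $f_k$ from $x_{k-1}$. Put $t_k=\lambda_{m+1}+\dots+\lambda_k$, and $x(t)=x_k$ for $t_k\le t<t_{k+1}$. Sums over $k$ below are restricted to $k>m$.

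A sequence of runs, indexed by a superscript $\nu$ that we usually omit, is *fine* if $\lambda_{m+1}\to0$ while $m\lambda_{m+1}$ and $x_m$ stay bounded. For a fine sequence, any real sequence $(h_k)$ with finite Cesàro limit $\bar h$ satisfies

$$\sum_{t_k\le t}\lambda_kh_k\to t\bar h\quad\text{uniformly for }t\in[0,L]. \tag{10}$$

Indeed, $|\sum_{j\le k}(h_j-\bar h)|\le\varepsilon k+C_\varepsilon$ for each $\varepsilon>0$. Summation by parts then bounds $|\sum_{t_k\le t}\lambda_k(h_k-\bar h)|$ by $\varepsilon(2m\lambda_{m+1}+L)+2C_\varepsilon\lambda_{m+1}$.

**LEMMA 2.** *Let $L>0$ and let a fine sequence of runs be given. For large $\nu$, the points $x^\nu(t)$, $t\le L$, lie in a fixed bounded set. Along a subsequence, $D_t(y)=\lim d^2(x^\nu(t),y)$ exists for all $t\in[0,L]$ and $y\in K$, and has the following properties.*

(i) *If $t^\nu\to t$ in $[0,L]$, then $\limsup d^2(x^\nu(t^\nu),y)\le D_{t-}(y)$. Here $D_{t-}$ is the left limit, and $D_{0-}=D_0$.*

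(ii) *For almost every $t$, $D_t$ is the restriction to $K$ of a type whose centre $u_t$ lies in $\operatorname{dom}F$. The curve $u$ is bounded and measurable, and $F\circ u$ is summable.*

(iii) *Put $\delta_t=\inf_KD_t$. For $0\le s\le t\le L$ and $y\in\operatorname{dom}F$,*

$$D_t(y)-D_s(y)+\int_s^t\big[2F(u_r)+\bar\kappa\,\delta_r+\bar\kappa\,D_r(y)\big]\,dr\le2(t-s)F(y). \tag{11}$$

*Proof.* Write $e_k=f_k(x_k)$ and $\rho_k=d^2(x_{k-1},\operatorname{dom}f_k)$. The letter $C$ denotes constants independent of $\nu$. For $y\in Y$, summing (3) and using (10) gives

$$d^2(x(t),y)-d^2(x(s),y)+\sum_{s<t_k\le t}\Big[\rho_k+\lambda_k\big(2e_k+\kappa_kd^2(x_k,y)\big)\Big]\le2(t-s)F(y)+o(1), \tag{12}$$

uniformly in $0\le s\le t\le L$. By (6),

$$2e_k+\kappa_kd^2(x_k,y)\ge-C(1+a_k)\big(1+d^2(x_k,y)\big).$$

By (10), the sum $\sum_{t_k\le L}\lambda_k(1+a_k)$ is bounded and its largest term tends to zero. The discrete Gronwall inequality therefore shows that the $x_k$ with $t_k\le L$ are bounded. Consequently

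$$e_k\ge-Ca_k,\qquad\sum_{t_k\le L}\rho_k\le C,\qquad d^2(x(t),y)\le d^2(x(s),y)+C_y(t-s)+o(1). \tag{13}$$

Thus $d^2(x(t),y)-C_yt$ is uniformly within $o(1)$ of a nonincreasing function of $t$. Helly's theorem and a diagonal argument give the limits $D_t(y)$ for all $t$ and all $y\in Y$. For such $y$, (13) gives (i). It also gives $d^2(x^\nu(t^\nu),y)\to D_t(y)$ whenever $t^\nu$ tends to a continuity point $t\in(0,L)$ of $D_\cdot(y)$. Since distance functions are $1$-Lipschitz, the existence of $D_t(y)$ and $D_{t-}(y)$, and assertion (i), extend to all $y\in K$.

Consider the measures

$$\Pi^\nu=\sum_{t_k\le L}\lambda_k\,\operatorname{Dirac}\big(t_k,\,T^k\omega,\,x_{k-1},\,x_k,\,e_k\big)$$

on $[0,L]\times\Omega\times\hat X\times\hat X\times[-\infty,+\infty]$, with coordinates $(r,\zeta,\sigma,\tau,e)$. By (b) and (10), their $(r,\zeta)$-marginals converge narrowly to $dr\otimes Q$. The other coordinates range in compact sets. So along a further subsequence $\Pi^\nu$ converges narrowly to a measure $\Pi$. Every point in the support of $\Pi$ is a limit of atoms of the $\Pi^\nu$. The observation on continuity points therefore shows that

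$$\tau=D_r\ \text{ on }K,\qquad\Pi\text{-almost everywhere.} \tag{14}$$

Let $\phi$ be bounded, continuous, and uniformly Lipschitz in its first variable. Since the lengths are nonincreasing, the sums $\sum\lambda_k\phi(t_k,T^k\omega,x_{k-1})$ and $\sum\lambda_k\phi(t_k,T^{k+1}\omega,x_k)$ differ by $O(\lambda_{m+1})$. As $T$ is continuous, it follows that

$$(r,\zeta,\sigma)\ \text{ and }\ (r,T\zeta,\tau)\ \text{ have the same law under }\Pi. \tag{15}$$

By (13), the atoms with $\rho_k>\lambda_{m+1}^{1/2}$ have total mass at most $C\lambda_{m+1}^{1/2}$. Hence every point $(r,\zeta,\sigma,\tau,e)$ in the support of $\Pi$ is a limit of atoms along which $\rho_k\to0$. Fix such a point and such a sequence of atoms. Applying (9) to the points $x_k$ gives

$$2f(\zeta,c(\tau))+\kappa(\zeta)\min\tau\le2e. \tag{16}$$

Applying (9) to points of $\operatorname{dom}f_k$ at distance $o(1)$ from $x_{k-1}$ gives $c(\sigma)\in\operatorname{cl}\operatorname{dom}f(\zeta,\cdot)$.

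Now use (3) with $y=y_i(T^k\omega)$:

$$(1+\lambda_k\kappa_k)\,d^2\big(x_k,y_i(T^k\omega)\big)\le d^2\big(x_{k-1},y_i(T^k\omega)\big)+2\lambda_k\big(q_i(T^k\omega)+Ca_k\big).$$

The maps $y_i$, $q_i$ and $a$ are continuous, so in the limit $\tau(y_i(\zeta))\le\sigma(y_i(\zeta))$. Thus $\tau\le\sigma$ on $\operatorname{cl}\operatorname{dom}f(\zeta,\cdot)$. In particular,

$$\min\tau\le\tau(c(\sigma))\le\sigma(c(\sigma))=\min\sigma. \tag{17}$$

By (15), the two ends of (17) have the same law. They are therefore equal almost everywhere. Then $c(\sigma)$ minimizes $\tau$, and (2) gives $c(\sigma)=c(\tau)=:c$ almost everywhere.

Using (15) again, we see that for each Borel set $B\subset[0,L]\times X$ the measure

$$A\mapsto\Pi\{(r,c)\in B,\ \zeta\in A\}$$

is $T$-invariant. It is absolutely continuous with respect to the ergodic measure $Q$, so it is a multiple of $Q$. Hence the law of $((r,c),\zeta)$ is a product measure with second factor $Q$.

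We can now pass to the limit in the energies. The function $e+Ca(\zeta)$ is continuous and is nonnegative on all atoms. By (10), the integrals of $a(\zeta)$ over time intervals converge to the corresponding integrals under $\Pi$. The portmanteau theorem, (16) and Fubini's theorem give

$$\liminf\sum_{s<t_k\le t}2\lambda_ke_k\ \ge\int_{s<r<t}2e\,d\Pi\ \ge\int_{s<r<t}\big[2F(c)+\kappa(\zeta)\min\tau\big]\,d\Pi. \tag{18}$$

The left side is finite by (12). Also $c$ is bounded, so $F(c)$ is bounded below. Thus $F(c)$ is summable, and $c\in\operatorname{dom}F$ almost everywhere.

By (14), $c$ is then the unique minimizer of $D_r$ on $K$, and $\min\tau=\delta_r$. Disintegrating $\Pi$ with respect to $r$ proves (ii), with $c=u_r$. The right side of (18) becomes $\int_s^t[2F(u_r)+\bar\kappa\delta_r]\,dr$. By (14) we also have

$$\sum_{s<t_k\le t}\lambda_k\kappa_kd^2(x_k,y)\to\bar\kappa\int_s^tD_r(y)\,dr.$$

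So (12) yields (11) for $y\in Y$, and property (c) extends it to $\operatorname{dom}F$. ∎

*Proof of Theorem 1.* Take any sequence $\lambda^\nu\downarrow0$. The corresponding runs, with $m=0$, form a fine sequence. Apply Lemma 2, noting that $D_0=d^2(x,\cdot)$.

We first show that $\delta_t=0$ almost everywhere. By (11), $\limsup_{t\downarrow0}D_t(y)\le d^2(x,y)$ for all $y\in\operatorname{dom}F$. Since $x\in K$, it follows that $\delta_t\to0$ as $t\downarrow0$. Put

$$\varepsilon_h(s)=2\int_0^h|F(u_s)-F(u_{s+r})|\,dr.$$

Continuity of translation in $L^1$ gives $\int_0^{L-h}\varepsilon_h(s)\,ds=o(h)$. For almost every $s$ we may take $y=u_s$ in (11). Using $D_s(u_s)=\delta_s$, the bounds $0\le\delta_r\le D_r(u_s)$, and Gronwall's inequality, we find

$$\delta_{s+h}\le D_{s+h}(u_s)\le e^{2|\bar\kappa|h}\big(\delta_s+\varepsilon_h(s)\big).$$

Thus $\eta_t=e^{-2|\bar\kappa|t}\delta_t$ satisfies $\eta_{s+h}\le\eta_s+\varepsilon_h(s)$. Integrating over $s\in(0,t)$ gives

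$$\frac1h\int_t^{t+h}\eta_r\,dr\le\frac1h\int_0^h\eta_r\,dr+o(1).$$

The right side tends to $0$ as $h\downarrow0$. So $\eta$ vanishes at its Lebesgue points.

Hence on a set $G\subset(0,L)$ of full measure we have $u_t\in\operatorname{dom}F$, $x^\nu(t)\to u_t$ and $D_t=d^2(u_t,\cdot)$. For $s\le t$ in $G$, (11) becomes inequality (4) for $F$ and $\bar\kappa$. Taking $y=u_s$ shows that $u$ is right continuous on $G$. Moreover $u_t\to x$ as $t\downarrow0$ in $G$.

We now double the variables in the usual way. Let $u$ and $v$ be bounded measurable curves, with $F\circ u$ and $F\circ v$ summable, that satisfy (4) on sets of full measure. Put $\Delta(s,t)=d^2(u_s,v_t)$. In the sense of distributions on $(0,L)^2$,

$$\partial_s\Delta+\bar\kappa\Delta\le2F(v_t)-2F(u_s),\qquad\partial_t\Delta+\bar\kappa\Delta\le2F(u_s)-2F(v_t).$$

Adding these gives $(\partial_s+\partial_t)\big(e^{\bar\kappa(s+t)}\Delta\big)\le0$. So for each $r\in[0,L)$,

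$$d(u_{s+r},v_{t+r})\le e^{-\bar\kappa r}d(u_s,v_t)\quad\text{for almost all }(s,t)\in(0,L-r)^2. \tag{19}$$

For continuous curves this proves the contraction estimate, and with it uniqueness.

Apply (19) to our limit curve, with $v=u$ and with $r$ running through the multiples of a number $h>0$. For almost all pairs with $|s-t|<h$ we obtain

$$d(u_s,u_t)\le2e^{|\bar\kappa|L}\sup\{d(u_r,x):r\in G,\ r<2h\}.$$

By right continuity this holds for all such pairs in $G$. So $u$ is uniformly continuous on $G$. It extends to a continuous curve in $K$ that starts at $x$ and satisfies (4) throughout $[0,L]$.

Finally, $D_{t-}(u_t)=0$ for every $t$. By Lemma 2(i), $x^\nu(t^\nu)\to u_t$ whenever $t^\nu\to t$, which is uniform convergence on $[0,L]$. By uniqueness the limit depends neither on the subsequence nor on $L$. This proves (8). Runs starting at any $x\in K$ exist by (5), so the flow exists. ∎

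**COROLLARY 1.** *Assume (2). Let $g_1,\dots,g_p$ be proper lower semicontinuous functions, each having steps of modulus $\kappa$ and of all lengths $\lambda\le\lambda_0$ from every point. Suppose that $g=g_1+\dots+g_p$ is proper. Then $g$ has a gradient flow $u$, with modulus $p\kappa$, from every $x\in\operatorname{cl}\operatorname{dom}g$. If $U^j_\lambda$ sends each point to a step of length $\lambda$ for $g_j$, then*

$$\big(U^p_{t/N}\circ\dots\circ U^1_{t/N}\big)^Nx\to u_t\quad\text{as }N\to\infty,\ \text{ for every }t>0.$$

*Proof.* Let $T$ be the cyclic permutation of $p$ equally likely points, so that $F=g/p$. A single instance of (3) gives each $g_j$ a quadratic minorant, so (6) holds. Apply Theorem 1 at time $pt$. ∎

For resolvents and semigroups in Hilbert space this is the formula of Kato and Masuda. In $\mathcal P_2(\mathbb R^n)$ it removes the conditions linking the two functionals in [9]. To our knowledge it is new there even for $p=2$.

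Lemma 2 also governs a single sequence with decreasing step lengths.

**THEOREM 2.** *Assume (2) and (5)–(7). For almost every $\omega$ the following holds.*

*Let $\lambda_k$ be nonincreasing, with $\sum\lambda_k=\infty$ and $\sup k\lambda_k<\infty$. For all large $k$, let $x_k$ be a step of length $\lambda_k$ for $f_k$ from $x_{k-1}$. Suppose either that $(x_k)$ is bounded, or that $x_k=U_kx_{k-1}$ for nonexpansive maps $U_k$ that send every point to such a step. Then $d(x_k,\operatorname{argmin}F)\to0$ in each of the following cases:*

(A) *$\bar\kappa>0$, in which case $F$ has exactly one minimizer;*

(B) *$\bar\kappa=0$, closed balls in $X$ are compact, and $\operatorname{argmin}F$ is nonempty and bounded.*

*Proof.* Put $S=\operatorname{argmin}F$. In case (A) the flow of Theorem 1 is a semigroup of strict contractions of $K$, so it has a fixed point $x^*$. By (4), $2F(x^*)+\bar\kappa\,d^2(x^*,y)\le2F(y)$ for all $y$. Hence $S=\{x^*\}$.

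We claim that for every bounded set $B$ and every $\varepsilon>0$ there are $L\ge1$ and $m_0$ with this property: any run with the given lengths that starts in $B$ at an index $m\ge m_0$ satisfies

$$d(x(t),S)\le\varepsilon\qquad\text{for all }t\in[L,L+1].$$

Let $R=\sup_{B\times S}d^2$, and take $L$ large in terms of $R$ and $\varepsilon$. If no $m_0$ works, there is a fine sequence of runs violating the assertion. Apply Lemma 2 on $[0,L+1]$. For $y\in S$, (11) shows that $D_t(y)$ is nonincreasing in $t$, and that

$$\int_0^L\big[2\big(F(u_r)-\min F\big)+\bar\kappa\,D_r(y)\big]\,dr\le R.$$

So the integrand is at most $R/L$ at some $r<L$ to which Lemma 2(ii) applies.

In case (A), this gives $D_r(y)<\varepsilon^2$ when $L$ is large. In case (B), $D_r=d^2(u_r,\cdot)$, and $u_r$ lies in the compact set $\{d^2(\cdot,S)\le R\}$. By lower semicontinuity, the bound $F(u_r)\le\min F+R/(2L)$ forces $d(u_r,S)<\varepsilon$ when $L$ is large. In both cases $D_r(y')<\varepsilon^2$ for some $y'\in S$. Monotonicity of $D_t(y')$ and Lemma 2(i) now give a contradiction, which proves the claim.

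If $(x_k)$ is bounded, the theorem follows. Indeed, every large $k$ has $t_k\in[L,L+1]$ for a suitable starting index $m\ge m_0$.

In the nonexpansive case, apply the claim with $B=\{d(\cdot,S)\le1\}$ and $\varepsilon=1$. An orbit $(x_k')$ of the maps $U_k$, started in $S$ at a late index, returns to $B$ after each successive period $L$. It stays bounded between returns, by the first assertion of Lemma 2. Since $d(x_k,x_k')$ does not increase, $(x_k)$ is bounded too. ∎

This gives an exact substitute for (1).

**COROLLARY 2.** *Let $X$ be a separable Hilbert space, and let $f$ be a normal convex integrand satisfying (6) and (7). For $z\in X$, define $x_k$ and $v_k$ by*

$$kx_k+v_k=(k-1)x_{k-1}+z,\qquad v_k\in\partial f_k(x_k),\qquad k\ge1. \tag{20}$$

*Almost surely, for all $z$ simultaneously, the limits*

$$x=\lim_{N\to\infty}x_N,\qquad v=\lim_{N\to\infty}\frac1N\sum_{k=1}^Nv_k$$

*exist in norm, and $x+v=z$. The pairs $(x,v)$ so obtained are exactly the points of the graph of $\partial E^{\mathcal G}f(\omega,\cdot)$.*

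*Proof.* For $k\ge2$, (20) is the resolvent step of length $1/(k-1)$ for $f_k+\frac12|\cdot-z|^2$. This step has modulus $1$ and is nonexpansive. By Theorem 2, $x_N\to(I+\partial F)^{-1}z$ almost surely, for all $z$ in a countable dense set. By induction each map $z\mapsto x_k$ is nonexpansive, so the convergence extends to every $z$.

Summing (20) gives $N^{-1}\sum_{k\le N}v_k=z-x_N$. Finally, $x=(I+\partial F)^{-1}(x+v)$ holds if and only if $v\in\partial F(x)$. ∎

Thus every subgradient of the conditional expectation is an ergodic mean of scenario subgradients taken at points tending to $x$. Limiting formulas without a qualification condition are known; see Ioffe [11]. Here the approximating points and subgradients are explicit, and each depends only on the scenarios already observed.

In the example of [23], $f(\omega,\cdot)$ is the indicator of $(-\infty,\xi(\omega)]$, and (1) misses every $v>0$ at $x=0$. In (20) we have $v_k\neq0$ only when $x_k=\xi(T^k\omega)$. For ergodic $T$ these indices have density zero, because $x_k\to0$. They carry the whole of the missing subgradient.

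## Application

Assume in this section that $T$ is ergodic.

Consider first the two-stage problem of [23], with a deterministic first-stage decision. Its cost $\varphi(\omega,x,w)$ is a normal convex integrand on $\mathbb R^{n_1}\times\mathbb R^{n_2}$. The effective domains are uniformly bounded, and on them $|\varphi|$ is bounded by a summable function. Suppose that some first-stage decision $x$ admits a recourse $w$ almost surely.

Then $f(\omega,x)=\inf_w\varphi(\omega,x,w)$ is a normal convex integrand satisfying (5)–(7), and $\operatorname{argmin}Ef$ is nonempty and compact. Solve one scenario problem at a time:

$$(x_k,w_k)\in\operatorname*{argmin}_{x,w}\Big\{\varphi(T^k\omega,x,w)+\frac k2\,|x-x_{k-1}|^2\Big\}.$$

By Theorem 2(B), the distance from $x_k$ to the set of optimal first-stage decisions tends to zero almost surely. Neither relatively complete recourse nor strict feasibility is assumed, and multipliers need not exist. By comparison, the convergence theorems of Bianchi [5] and Pischke [21] concern independent samples, and they assume square summable multipliers or Lipschitz-type growth.

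Next consider sampling under random constraints. Let $f$ be a normal convex integrand on $\mathbb R^n$ satisfying (6), and suppose that the domain of $F=Ef$ has interior points. For fixed $\omega$, put

$$Z_k=(I+\lambda_k\partial f_k)^{-1}\big(Z_{k-1}+\sqrt{2\lambda_k}\,\gamma_k\big),$$

where the $\gamma_k$ are standard Gaussian vectors, independent of each other and of $Z_0$. Let $Z_0$ have finite second moment. The law of $Z_k$ evolves in $\mathcal P_2(\mathbb R^n)$ by two alternating nonexpansive maps.

The first map is the heat flow, which is a step for the entropy $H(\mu)=\int\mu\log\mu$ [1, Chapter 11]. The second is the image under the resolvent, which is a step for $\mu\mapsto\int f_k\,d\mu$. To see this, integrate the resolvent inequality in $\mathbb R^n$ against an optimal coupling.

The alternation is generated by the ergodic map $(\omega,0)\mapsto(\omega,1)\mapsto(T\omega,0)$ on $\Omega\times\{0,1\}$. The mean functional is one half of

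$$\mathcal E(\mu)=H(\mu)+\int F\,d\mu.$$

Every law in $\mathcal P_2(\mathbb R^n)$ carried by $\operatorname{cl}\operatorname{dom}F$ belongs to $\operatorname{cl}\operatorname{dom}\mathcal E$, since it is a limit of finite mixtures of uniform laws on small balls interior to $\operatorname{dom}F$.

For such initial laws and constant $\lambda_k=\lambda\downarrow0$, Theorem 1 shows that the law of $Z_{\lfloor t/\lambda\rfloor}$ converges to the gradient flow of $\mathcal E$, for almost every $\omega$. When $e^{-F}$ is summable, this is the Fokker–Planck flow, with reflection, studied in [2]. If the $f(\omega,\cdot)$ are strongly convex with positive probability and $\lambda_k=1/k$, Theorem 2(A) shows that the law of $Z_k$ converges in Wasserstein distance to the probability measure proportional to $e^{-F}$. The analysis of this type of algorithm in [24] assumes finite-valued functions with subgradients bounded in mean square.

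Finally, let $X$ be a separable Hadamard space, and let $\xi:\Omega\to X$ satisfy $E\,d(o,\xi)<\infty$. The *inductive means* are defined by moving $x_{k-1}$ a fraction $1/k$ of the way along the geodesic to $\xi(T^k\omega)$. For $k\ge2$ this is the resolvent step of length $1/(k-1)$ for

$$f(\omega,x)=\tfrac12d^2(x,\xi(\omega))-\tfrac12d^2(o,\xi(\omega)).$$

Here $\kappa=1$, condition (6) holds with $a=d(o,\xi)$, and $F(o)=0$. By Theorem 2(A), the inductive means converge almost surely to the barycentre of $\xi$, for every ergodic $T$. This extends the theorems of Sturm [26] for independent sequences, of Lim and Pálfia [17] for periodic sequences, and of Antezana, Ghiglioni and Stojanoff [3] for rotations of compact abelian groups.

*Remark.* Three restrictions in Theorem 1 cannot simply be dropped.

First, the initial point must lie in $K$. Hundal [10] found two intersecting closed convex sets in Hilbert space whose alternating projections do not converge in norm. For their indicators, the products in (8) from his initial point have no limit at any $t>0$.

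Second, the term $d^2(x,\operatorname{dom}g)$ in (3) is needed. Let $g_1(x)=x$ on $(-\infty,0]$ and $g_2(x)=-x$ on $[0,\infty)$, both being $+\infty$ elsewhere. The maps $x\mapsto-|x|-\lambda$ and $x\mapsto|x|+\lambda$ satisfy (3) without that term. Alternating them from $0$ gives $|x_k|=k\lambda$, although $K=\{0\}$.

Third, the scenario must be held fixed during each step. Let $\theta$ be uniform on the circle, and put $b_\theta=(\cos\theta,\sin\theta)$. Let $f(\theta,x)=-b_\theta\cdot x$ on the line $\mathbb Rb_\theta$, and $+\infty$ elsewhere. Again $K=\{0\}$. Yet for every $\lambda>0$, the curve $x(t)=t\,b_{\theta+t/\lambda}$ starts at $0$ and solves $\dot x\in-\partial f(\theta+t/\lambda,x)$. So the corresponding averaging principle for continuously moving domains is false, already in the plane.
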